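# Constant Rounds and One-Bit Bandwidth for PageRank of Unweighted Digraphs in the Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank ranks the nodes of a graph by where a short random walk is likely to stop. In the congested clique, the cost of computing it is measured by the number of rounds and by the bandwidth, the number of bits a link carries per round. For undirected $n$-node graphs and a constant restart probability, Luo (2020) obtains relative error $1/\log^d n$ in $O(d\log\log n)$ rounds with bandwidth $O(d\log^3 n)$. We make both costs constant. For every unweighted directed graph, every restart probability $\alpha\ge 1/\mathrm{polylog}\,n$ and every constant $c$, our randomized algorithm computes all PageRanks within relative error $n^{-c}$ in $O(1)$ rounds with a bandwidth of one bit. It never outputs a wrong answer, and it reports failure with probability at most $n^{-c-1}$.

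## 1. Introduction

PageRank (Page et al., 1999) was designed for the Web graph and is now a standard measure of importance in networks of all kinds. Start a walker at a uniformly random node. Before each move let it stop with probability $\alpha$, called the restart probability, and otherwise let it follow a random outgoing edge. The PageRank $\pi(v)$ is the probability that it stops at $v$. Most nodes have PageRank $O(1/n)$, so a useful estimate must have small *relative* error at every node.

For constant $\alpha$, walks of length $\Theta(\log n)$ matter, and following them step by step takes $\Theta(\log n)$ rounds. On undirected graphs, Das Sarma et al. (2015) lowered this to $O(\sqrt{\log n})$ rounds, and Luo (2019) lowered it to $O(\log\log n)$ rounds in the congested clique. Luo (2020) then reduced the bandwidth for relative error $1/\log^d n$ from $O(\log^{2d+3}n)$ to $O(d\log^3 n)$ bits, using $O(d\log\log n)$ rounds. For directed graphs, Łącki et al. (2020) obtained $\tilde O((\log\log n)^2)$ rounds in the related massively parallel computation (MPC) model.

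Routing and sorting (Lenzen, 2013) and minimum spanning trees (Jurdziński & Nowicki, 2018) take $O(1)$ rounds in the clique with bandwidth $O(\log n)$. We know of no published constant-round algorithm for PageRank with polylogarithmic bandwidth. We give one that needs even less than the standard bandwidth.

**Our Contributions.** Let $G$ be an unweighted directed graph, and let $\alpha\ge n^{-1/8}$ and $\epsilon\ge 2^{-n^{1/4}}$. We compute every PageRank within relative error $\epsilon$, with **one bit** of bandwidth, in

$$O\!\left(1+\frac{\log(1/\alpha)}{\log\log n}+\frac{\log(1/\epsilon)}{\log n}\right)$$

rounds (Theorem 1). This is $O(1)$ when $\alpha\ge1/\mathrm{polylog}\,n$ and $\epsilon\ge 1/\mathrm{poly}(n)$. In that range both costs are optimal up to a constant factor, and each link carries $O(1)$ bits during the entire computation. The algorithm checks its own output and reports failure with probability at most $\epsilon/n$. For constant $\alpha$ and $c$, the bounds compare as follows.

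| Algorithm | Graphs | Relative error | Rounds | Bandwidth |
|---|---|---|---|---|
| Das Sarma et al. (2015) | undirected | $1/\log^d n$ | $O(\sqrt{\log n})$ | $O(\log^{2d+3}n)$ |
| Luo (2019) | undirected | $1/\log^d n$ | $O(\log\log n)$ | $O(\log^{2d+3}n)$ |
| Luo (2020) | undirected | $1/\log^d n$ | $O(d\log\log n)$ | $O(d\log^3 n)$ |
| This paper | directed | $n^{-c}$ | $O(1)$ | $1$ |

The first two rows are as analyzed in (Luo, 2020). At the same cost, our algorithm computes up to $\sqrt n/\log(n/\epsilon)$ personalized PageRank vectors at once, each within $\ell_1$ error $\epsilon/n^2$. Appendix B treats weighted graphs.

## 2. Preliminaries

**Congested Clique with Bandwidth $b$.** The nodes $V=\{1,\dots,n\}$ of the input graph are also the processors. In each synchronous round, every node may send $b$ bits to every other node. (If the two directions of a link must share these bits, our round counts double.) As in (Luo, 2020), identifiers are common knowledge and local computation is free. Nodes use private randomness. Initially, a node knows $n$, $\alpha$, $\epsilon$ and its own out-neighbors.

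The graph may have loops but has no parallel edges, and an undirected edge counts as two directed edges. A node with no outgoing edge adds either a loop or an edge to every node, according to the desired convention. Logarithms are in base 2, and $n$ exceeds a sufficiently large absolute constant.

**$\alpha$-Decay Random Walk.** Let $P(u,v)=1/\deg(u)$ for each edge $(u,v)$, where $\deg(u)$ is the out-degree, and let $P(u,v)=0$ otherwise. Put $\beta=1-\alpha$ and

$$\Pi=\alpha\sum_{t\ge0}\beta^tP^t,\qquad H=\Pi^{-1}=\frac{I-\beta P}{\alpha}.$$

Then $\Pi(u,v)$ is the probability that the walker of Section 1, started at $u$, stops at $v$.

Vectors are row vectors. For matrices we use the submultiplicative norm $\|M\|=\max_u\sum_v|M(u,v)|$. It satisfies

$$\|xM\|_1\le\|x\|_1\|M\|,\qquad \|P\|=\|\Pi\|=1,\qquad \|H\|\le 2/\alpha. \tag{1}$$

**The Approximation Problem.** A starting distribution $s$ is given by telling each node $v$ the number $s(v)$. Its personalized PageRank vector is $\pi_s=s\Pi$. Each node $v$ must output a number $\hat\pi_s(v)$ such that

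$$\|\hat\pi_s-\pi_s\|_1\le \epsilon/n^2. \tag{2}$$

Ordinary PageRank $\pi$ is the case of uniform $s$. Throughout we assume

$$n^{-1/8}\le\alpha<1,\qquad 2^{-n^{1/4}}\le\epsilon<1. \tag{3}$$

Since $\pi(v)\ge\alpha/n\ge n^{-2}$, Equation 2 implies $|\hat\pi(v)-\pi(v)|\le\epsilon\pi(v)$ for all $v$ simultaneously.

**Oblivious Routing.** A one-bit message has no room for an address. We therefore use only *oblivious* communication steps, in which all nodes know the source and destination of every bit in advance. The following lemma is the standard argument for this case (Dolev et al., 2012; Lenzen, 2013), applied to single bits.

**Lemma 1.** *An oblivious step in which each node sends at most $\Delta$ bits and receives at most $\Delta$ bits can be completed in $2\lceil \Delta/(bn)\rceil$ rounds with bandwidth $b$.*

*Proof.* Form the bipartite multigraph with one source–destination edge for each bit. By König's theorem it has a proper edge coloring with $\Delta$ colors, and all nodes compute the same one. Assign each color to a relay node, with at most $\lceil\Delta/n\rceil$ colors per relay. Send every bit first to its relay and then to its destination. In each of these two stages, a link carries at most one bit for each color of its relay. Bits are sent in order of color, so they need no labels. ∎

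## 3. Main Competitors

**Radar-Push and Fractional-Push.** Radar-Push (Luo, 2019; see also Luo et al., 2022) starts $\deg(u)$ walks at each node $u$ of an undirected graph and arranges that equally many end there. Walks can then be joined in pairs, which doubles their length in each stage. Luo (2020) first runs $O(d\log\log n)$ deterministic push steps, so that fewer walks are needed. Both the doubling and the pushing cost order $\log\log n$ rounds.

**Doubling on Directed Graphs.** In a directed graph it is not known in advance where the walks will gather. Łącki et al. (2020) learn this by moving gradually from an undirected graph to the input graph. Their MPC algorithm takes $\tilde O((\log\log n)^2+\log^2(1/\alpha))$ rounds, and its total memory grows as $1/\epsilon^2$. Their machines have memory $n^{\gamma}$ with $\gamma<1$. Our nodes receive $\Theta(n)$ bits, so our result does not apply to that regime.

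**Walks that Share Their Steps.** Congestion can be avoided by letting walks that meet continue together (Fogaras & Rácz, 2005; Bahmani et al., 2011). Building on the latter paper, Pemmaraju et al. (2024) generate a walk of polylogarithmic length in $O(\log\log n)$ clique rounds.

Łącki et al. (2020, Section 1.2) explain why counting such walks does not give small relative error. On a star, $K$ trials of length $L$ sample only $KL$ edges out of the center. Unless $KL$ is of order $n$, the mass leaving the center reaches only a small fraction of the leaves.

## 4. Our Idea: Shared Walks + Residual Correction

We use shared walks despite the star example. After forming an estimate, we compute its residual in the PageRank equation and correct the estimate using fresh walks. The main point, Lemma 5, is that a constant number of corrections gives polynomially small error on every directed graph, however strongly the walks within a trial are correlated. Shared walks are compositions of functions, which lets us generate them obliviously and much faster than by doubling.

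Both tools have earlier sources. Correcting a Monte Carlo estimate through its residual is the sequential Monte Carlo method of Halton (1962; 1994). It is a form of preconditioned Richardson iteration, which Cohen et al. (2017) and Ahmadinejad et al. (2020) use to raise the precision of random-walk computations.

Our composition routine uses the HyperCube partition for multiway joins (Afrati & Ullman, 2010; Beame et al., 2017). Related partitions collect short paths in the clique (Dolev et al., 2012; Chechik & Zhang, 2022). The closest is that of Bui et al. (2024), who also iterate the step to multiply the path length.

### 4.1. Main Algorithm and Correctness

We use the parameters

$$L=\Big\lceil \frac{\ln n}{\alpha}\Big\rceil,\quad K=\lceil n^{1/3}\rceil,\quad J=\Big\lceil 144+\frac{48\log(1/\epsilon)}{\log n}\Big\rceil,\quad \theta=\frac{\epsilon}{4n^3},\quad \eta=\frac{\theta}{2n^J}.$$

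They are the walk length, the number of trials per correction, the number of corrections, the checking tolerance and the arithmetic precision.

**Shared Walks as Random Maps.** Let $\Omega=V\times\{0,1\}$. The state $(v,0)$ is a moving walker at $v$, and $(v,1)$ is a walker that has stopped at $v$.

**Definition 1.** *(Walk Bundle) A* step map *$g:\Omega\to\Omega$ is sampled as follows. Each node $v$ sets $g(v,1)=(v,1)$. With probability $\alpha$ it sets $g(v,0)=(v,1)$, and otherwise it sets $g(v,0)=(u,0)$ for a uniformly random out-neighbor $u$.*

*Let $F=g_L\circ\dots\circ g_1$ be a composition of independent step maps. The resulting* walk bundle *is the $n\times n$ matrix $Z$ with $Z(v,u)=1$ if $F(v,0)=(u,1)$, and $Z(v,u)=0$ otherwise.*

**Lemma 2.** *A walk bundle satisfies $\|Z\|\le1$ and $I-\mathbb E[Z]H=\beta^LP^L$.*

*Proof.* Each row of $Z$ contains at most one 1. The step maps are independent, so the trajectory of $(v,0)$ is distributed as an $\alpha$-decay walk from $v$, even when it revisits a node. It reaches $(u,1)$ within $L$ steps exactly when it makes $t<L$ moves ending at $u$ and then stops. Hence $\mathbb E[Z]=\alpha\sum_{t<L}\beta^tP^t$. The product with $H$ telescopes to $I-\beta^LP^L$. ∎

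**The Algorithm.** Let $\mathrm{Mult}(x,M)$ be a routine that returns a vector within $\ell_1$ distance $\eta$ of $xM$. It is implemented in Section 4.2. Node $v$ holds coordinate $v$ of every vector and row $v$ of every bundle.

**Algorithm 1** Estimating PageRanks by Residual Correction

```
   /* Sampling Phase */
1  generate independent walk bundles Z_ik, 1 ≤ i ≤ J, 1 ≤ k ≤ K
2  Z_i ← (Z_i1 + ... + Z_iK)/K  for each i
   /* Correction Phase */
3  y_0 ← 0,  r_0 ← s
4  for i = 1 to J do
5      y_i ← y_(i-1) + Mult(r_(i-1), Z_i)
6      r_i ← s − (y_i − β·Mult(y_i, P))/α
7  end
   /* Checking Phase */
8  each node v tells all nodes whether |r_J(v)| ≤ 2θ
9  if all tests pass, each node v outputs y_J(v);
   otherwise all nodes report failure
```

**Correctness.** Define

$$\rho_i=s-y_iH,\qquad R_i=I-Z_iH,\qquad \rho_i^*=sR_1\cdots R_i .$$

Thus $\rho_i$ is the true residual of $y_i$, and $r_i$ is its computed value. If Mult were exact, Line 5 would give $\rho_i=\rho_{i-1}R_i$, and therefore $r_i=\rho_i=\rho_i^*$. The next lemma, proved in Appendix A, accounts for rounding.

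**Lemma 3.** *For every outcome of the Sampling Phase, $\|r_J-\rho_J\|_1\le\theta$ and $\|r_J-\rho_J^*\|_1\le\theta$. Every vector passed to Mult has $\ell_1$ norm at most $2n^J$.*

**Lemma 4.** *Whenever Algorithm 1 outputs a vector, that vector satisfies Equation 2.*

*Proof.* If all tests pass, then $\|r_J\|_1\le2n\theta$. Lemma 3 gives $\|\rho_J\|_1\le(2n+1)\theta\le\epsilon/n^2$. Finally, $\pi_s-y_J=\rho_J\Pi$ and $\|\Pi\|=1$. ∎

**Accuracy.** It remains to show that the tests are likely to pass. We cannot argue that each $R_i$ is a contraction. On a star, $R_i$ has large operator norm in $\ell_2$, and its norm in $\ell_1$ does not tend to zero. We analyze the whole product at once, using $\ell_2$ to separate its terms and $\ell_1$ to bound each term.

**Lemma 5.** *Let $R_{ik}$, for $1\le i\le J$ and $1\le k\le K$, be independent random $n\times n$ matrices with common mean $M$. Suppose that $\|M\|\le\mu$ and that $\|R_{ik}-M\|\le\sigma$ always. Put $R_i=\frac1K\sum_kR_{ik}$. Then every fixed vector $x$ satisfies*

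$$\mathbb E\,\|xR_1\cdots R_J\|_2^2\le\Big(\mu^2+\frac{\sigma^2}{K}\Big)^{J}\|x\|_1^2 .$$

*Proof.* Put $N_{i0}=M$ and $N_{ik}=(R_{ik}-M)/K$ for $k\ge1$. Then $R_i=\sum_{k=0}^KN_{ik}$, so

$$xR_1\cdots R_J=\sum_{\kappa\in\{0,\dots,K\}^J}x_\kappa,\qquad x_\kappa=xN_{1\kappa_1}\cdots N_{J\kappa_J}.$$

Take $\kappa\ne\kappa'$ and a position $i$ at which they differ. By symmetry we may assume $\kappa_i\neq0$. The matrix $N_{i\kappa_i}$ occurs once in $x_\kappa$ and does not occur in $x_{\kappa'}$, so $\langle x_\kappa,x_{\kappa'}\rangle$ is linear in it. This matrix has mean zero and is independent of all the others. Conditioning on the others gives $\mathbb E\langle x_\kappa,x_{\kappa'}\rangle=0$.

Let $c_0=\mu$ and $c_k=\sigma/K$ for $k\ge 1$. By Equation 1,

$$\|x_\kappa\|_2\le\|x_\kappa\|_1\le\|x\|_1\prod_{i=1}^J c_{\kappa_i}.$$

Therefore

$$\mathbb E\Big\|\sum_\kappa x_\kappa\Big\|_2^2=\sum_\kappa\mathbb E\|x_\kappa\|_2^2\le\|x\|_1^2\Big(\sum_{k=0}^Kc_k^2\Big)^J .$$

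The last sum equals $\mu^2+\sigma^2/K$. ∎

The lemma assumes nothing about dependence among the rows of a single matrix, so it applies to shared walks. It also passes between the two norms only once. Passing between them after every correction would cost a factor $\sqrt n$ each time, and would require $K>n$.

**Lemma 6.** *Algorithm 1 reports failure with probability at most $16\epsilon/n^3$.*

*Proof.* Apply Lemma 5 to $R_{ik}=I-Z_{ik}H$. By Lemma 2, the mean is $M=\beta^LP^L$, and $\|M\|\le e^{-\alpha L}\le1/n$. Moreover,

$$\|R_{ik}-M\|=\|(\mathbb E[Z_{ik}]-Z_{ik})H\|\le 4/\alpha\le4n^{1/8}.$$

With $\mu=1/n$ and $\sigma=4n^{1/8}$, we have

$$\mu^2+\sigma^2/K\le n^{-2}+16n^{-1/12}\le n^{-1/16}$$

for large $n$. Since $\|s\|_1=1$, the choice of $J$ gives

$$\mathbb E\|\rho_J^*\|_2^2\le n^{-J/16}\le \epsilon^3n^{-9}.$$

By Markov's inequality,

$$\Pr\big[\|\rho_J^*\|_2>\theta\big]\le\epsilon^3n^{-9}\theta^{-2}=16\epsilon/n^3.$$

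Outside this event, Lemma 3 gives $|r_J(v)|\le|\rho_J^*(v)|+\theta\le2\theta$ for every $v$. ∎

### 4.2. Round Complexity and Bandwidth

We now implement Algorithm 1 with $b=1$. Nodes also serve as *workers* for fixed subtasks, under an assignment that all nodes compute in advance.

**Sampling Phase.** Call a map $g:\Omega\to\Omega$ *stored* if each node $v$ knows $g(v,0)$ and $g(v,1)$. A step map is stored as soon as it is sampled. An element of $\Omega\cup\{\bot\}$ can be written with $\lambda=\lceil\log(2n+1)\rceil$ bits. Put

$$B=\lambda^2,\qquad h=\Big\lfloor\frac{\log n}{4\log B}\Big\rfloor .$$

Then $h=\Theta(\log n/\log\log n)$, $h\lambda\le B$ and $B^h\le n^{1/4}$.

**Lemma 7.** *Given at most $n^{3/4}$ sequences, each of $h$ stored maps, the compositions of all the sequences can be stored in $O(1)$ rounds with bandwidth 1.*

*Proof.* Partition $V$ by identifier into blocks $V_1,\dots,V_B$ of size at most $2n/B$, and let $\Omega_j=V_j\times\{0,1\}$. Assign a separate worker to each pair consisting of a sequence $(g_1,\dots,g_h)$ and a tuple $a\in\{1,\dots,B\}^h$. This needs at most $n^{3/4}B^h\le n$ workers.

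In the first step, the worker receives the table of $g_i$ on $\Omega_{a_i}$, for every $i$. It receives at most

$$h\cdot\frac{2n}{B}\cdot2\lambda\le4n$$

bits. For each sequence and each $i$, a node sends its $2\lambda$ bits to $B^{h-1}$ workers. In total it sends at most

$$n^{3/4}\cdot h\cdot2\lambda\cdot B^{h-1}\le2n$$

bits.

Next, for each $\omega_0\in\Omega_{a_1}$, the worker tries to compute $\omega_i=g_i(\omega_{i-1})$ for $i=1,\dots,h$. It records $\omega_h$ if all the required table entries are available, and $\bot$ otherwise. It succeeds exactly when $\omega_{i-1}\in\Omega_{a_i}$ for every $i$. Hence, for each sequence and each $\omega_0$, exactly one worker succeeds.

In the second step, the worker sends each $v\in V_{a_1}$ its records for $(v,0)$ and $(v,1)$, including records equal to $\bot$. The node keeps those different from $\bot$. These messages have the same lengths as the first-step messages for $i=1$, with the direction reversed.

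Both steps are oblivious and have $\Delta\le4n$, so Lemma 1 applies. ∎

Line 1 requires the compositions of $JK$ sequences of length $L$. Cut each sequence into runs of $h$ consecutive maps, padding the last run with identity maps. Replace each run by its composition, and repeat until one map per sequence remains. By Equation 3, the number of runs at any level is at most

$$JKL=O(n^{1/4}\cdot n^{1/3}\cdot n^{1/8}\log n)=O(n^{17/24}\log n),$$

which is below $n^{3/4}$ for large $n$. Each level is therefore one application of Lemma 7. The number of levels is

$$\lceil\log_hL\rceil=O\Big(1+\frac{\log(1/\alpha)}{\log\log n}\Big). \tag{4}$$

For fixed $\alpha$ and large $n$, two levels suffice. Line 2 needs no communication.

**Correction Phase.** Sending a number along every edge would cost $\Omega(\log n)$ bits per link. We instead use the usual two-dimensional partition of a matrix. The adjacency matrix then travels at one bit per entry, and comparatively few numbers are sent.

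**Lemma 8.** *Let $M$ be $P$ or one of the $Z_i$. For any $q\le\sqrt n/\log(n/\epsilon)$ vectors $x$ with $\|x\|_1\le2n^J$, all $q$ calls $\mathrm{Mult}(x,M)$ can be executed together in $O(1)$ rounds with bandwidth 1.*

*Proof.* Let $p=\lfloor\sqrt n\rfloor$ and partition $V$ into groups $U_1,\dots,U_p$ of size at most $2\sqrt n$. Assign a separate worker to each pair $(a,a')\in\{1,\dots,p\}^2$.

Every transmitted real number is rounded toward zero to a multiple of $\eta'=\eta/(2n^2)$. A number of magnitude at most $2n^J$ then fits in a fixed field of

$$O\big(\log(n^J/\eta')\big)=O\big(J\log n+\log(1/\epsilon)\big)=O(\log(n/\epsilon))$$

bits. Thus $q$ numbers occupy $O(\sqrt n)$ bits.

In the first step, each $u\in U_a$ sends every worker $(a,a')$ its $q$ rounded coordinates $\tilde x(u)$. It also sends a description of the entries $M(u,v)$ for $v\in U_{a'}$:

- If $M=P$, it sends $\deg(u)$ and the $|U_{a'}|$ adjacency bits.
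- If $M=Z_i$, it sends the final state of its walker in each of the $K$ bundles, using $K\lambda$ bits.

Either description has a fixed length of $O(\sqrt n)$ bits.

In the second step, worker $(a,a')$ computes $\sum_{u\in U_a}\tilde x(u)M(u,v)$ for each of the $q$ vectors and each $v\in U_{a'}$. These sums have magnitude at most $2n^J$. It rounds them and sends them to $v$, which adds the $p$ values it receives for each vector.

Since $\|M\|\le1$, the first rounding contributes $\ell_1$ error at most $n\eta'$. The second contributes at most $np\eta'$. The total is at most $\eta$.

In either step, a node sends and receives $O(\sqrt n)$ messages of predetermined length $O(\sqrt n)$. Lemma 1 applies with $\Delta=O(n)$. ∎

We can now state the main result.

**Theorem 1.** *Let $G$ be an unweighted directed graph on $n$ nodes, with $n$ sufficiently large. Let $n^{-1/8}\le\alpha<1$ and $2^{-n^{1/4}}\le\epsilon<1$. Given $q\le\sqrt n/\log(n/\epsilon)$ starting distributions, Algorithm 1 can be run for all of them in the congested clique with bandwidth 1 in*

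$$O\!\left(1+\frac{\log(1/\alpha)}{\log\log n}+\frac{\log(1/\epsilon)}{\log n}\right)$$

*rounds in the worst case. With probability at most $\epsilon/n$, all nodes report failure. Otherwise $\|\hat\pi_s-\pi_s\|_1\le\epsilon/n^2$ for every given $s$. For uniform $s$, this gives $|\hat\pi(v)-\pi(v)|\le\epsilon\pi(v)$ at every node $v$.*

*In particular, for every constant $c$, if $\alpha\ge\log^{-c}n$ then relative error $n^{-c}$ is achieved in $O(1)$ rounds with one-bit messages.*

*Proof.* Use the same bundles for all $q$ distributions. Equation 4 bounds the cost of the Sampling Phase. By Lemmas 3 and 8, the Correction Phase takes $O(J)$ rounds. The Checking Phase takes one round, in which each node sends the conjunction of its $q$ tests.

Lemma 4 gives the error guarantee. By Lemma 6 and a union bound, the failure probability is at most $16q\epsilon/n^3\le\epsilon/n$. ∎

Restarting after a failure gives an algorithm that is always correct and meets the same round bound in expectation.

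## 5. Conclusion

On unweighted directed graphs with $\alpha\ge1/\mathrm{polylog}\,n$, PageRank can be computed to inverse-polynomial relative error with a constant number of bits on each link of the clique. The result is asymptotic: our constants, including the threshold on $n$, are large and have not been optimized. We leave open whether the same bounds hold deterministically, and whether constant rounds suffice on directed graphs when $\alpha$ is polynomially small.

## A. Rounding in Algorithm 1

*Proof of Lemma 3.* We have $r_0=\rho_0=\rho_0^*=s$. Line 6 and the guarantee of Mult give

$$\|r_i-\rho_i\|_1\le\eta/\alpha\le n\eta\le\theta/2. \tag{5}$$

Since $\|Z_i\|\le1$, Line 5 can be written as

$$y_i=y_{i-1}+\rho_{i-1}Z_i+e_i,\qquad \|e_i\|_1\le\eta/\alpha+\eta\le2\eta/\alpha.$$

It follows that $\rho_i=\rho_{i-1}R_i-e_iH$. By Equations 1 and 3,

$$\|R_i\|\le1+2/\alpha\le n/2,\qquad \|e_iH\|_1\le4\eta/\alpha^2\le n\eta/2.$$

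Thus $\delta_i=\|\rho_i-\rho_i^*\|_1$ satisfies $\delta_0=0$ and $\delta_i\le\frac n2(\delta_{i-1}+\eta)$. By induction, $\delta_i\le n^i\eta\le\theta/2$ for $i\le J$. Together with Equation 5, this gives $\|r_i-\rho_i^*\|_1\le\theta$ and proves both error bounds.

Finally, $\|\rho_i^*\|_1\le n^J$, so $\|\rho_i\|_1$ and $\|r_i\|_1$ are at most $n^J+1$. As $y_i=(s-\rho_i)\Pi$, we also have $\|y_i\|_1\le n^J+2\le2n^J$. The bound on each argument of Mult uses only the accuracy of earlier calls. Hence, by induction over the calls, the norm hypothesis of Lemma 8 holds at every call. ∎

## B. Weighted Graphs

Suppose that edges have weights in $\{1,\dots,2^w-1\}$, where $w=O(\log n)$, and that the walker chooses an outgoing edge in proportion to its weight. Each weight is initially known only to the tail of its edge.

**Proposition 1.** *Theorem 1 holds for these graphs with bandwidth $w$. Conversely, let $2\le w\le\log n$, $\alpha=1/2$ and $\epsilon=n^{-3}$. Any $T$-round algorithm with bandwidth $b$ that achieves relative error $\epsilon$ at all nodes, with probability at least $1/2$, has $Tb=\Omega(w)$.*

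*Proof.* For the upper bound, sample the step maps according to the weights. The analysis in Section 4.1 uses only that $P$ is stochastic. The only change in communication is the description of $P$ in Lemma 8. Node $u$ now sends its total outgoing weight and its weights into $U_{a'}$, with 0 for a missing edge. This takes $O(w\sqrt n)$ bits, so Lemma 1 applies with $\Delta=O(wn)$ and $b=w$.

For the lower bound, let $m=\lfloor(n-1)/2\rfloor$ and $a\in\{1,\dots,2^w-1\}^m$. For each $j\le m$, node 1 has an edge of weight $a_j$ to node $2j$ and an edge of weight $2^w-a_j$ to node $2j+1$. The only outgoing edge of every other node is a loop of weight 1. Then

$$\pi(2j)=\frac1n+\frac{a_j}{2nm2^w}\le\frac2n .$$

Different values of $a_j$ give PageRanks at least $n^{-3}$ apart, while the permitted error is at most $2n^{-4}$. Correct outputs at nodes $2,\dots,n$ therefore determine $a$.

By averaging, fix the random bits so that the algorithm succeeds for at least half of the vectors $a$. The inputs of nodes $2,\dots,n$ do not depend on $a$, so their outputs are determined by the messages that node 1 sends. Even allowing messages shorter than $b$ bits, there are at most $2^{(b+1)T(n-1)}$ possibilities for these messages. Hence

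$$2^{(b+1)T(n-1)}\ge\tfrac12(2^w-1)^m,$$

which gives $Tb=\Omega(w)$. ∎
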